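# Growth Profiles Determine the Time Complexity of Heterogeneous Asynchronous Optimization under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

When parallel workers hold different data, the optimal running time of stochastic optimization scales with the arithmetic mean of their computation times. Tyurin (2026) showed that strong interpolation and a local Polyak–Łojasiewicz (PŁ) condition restore a harmonic-mean dependence. We strengthen this theorem in two ways. Under the same assumptions, we replace the condition number by its square root, remove the logarithm from the noise term, and determine the minimax time up to a universal constant. We then replace the two assumptions by an arbitrary convex set of admissible growth rates of the local functions. A single formula gives the minimax time of these classes up to logarithmic factors, and up to a constant at high accuracy. As a consequence, we settle an open question on the strong growth condition: the optimal time lies between two quantiles of the computation times. We also show that, for function values of ill-conditioned problems, the optimal dependence is the geometric mean of the harmonic and arithmetic means.

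## 1 Introduction

This paper studies the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where $n$ workers run in parallel and worker $i$ computes stochastic gradients of $f_i$ only. Let $X_*\neq\emptyset$ be the solution set and $D(x):=\operatorname{dist}(x,X_*)$. Methods start at $0$, with $D(0)\le R$, and must return $\bar x$ with $\mathbb E D(\bar x)^2\le\varepsilon$. Three assumptions hold throughout.

**Assumption 1.1** (Convexity and local smoothness). Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$.

**Assumption 1.2** (Noise). Every computation uses a fresh sample $\xi$. The stochastic gradient $\nabla f_i(x;\xi)$ is any measurable map with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 1.3** (Weak interpolation). Every point of $X_*$ minimizes every $f_i$.

We use the fixed computation model (Mishchenko et al., 2022). One stochastic gradient takes worker $i$ at most $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$. Communication is free, and computations may be interrupted. The *minimax time* $T^*$ of a class is the infimum of the budgets within which some randomized method solves every problem of the class, in every dimension. The method may depend on the parameters of the class and on $\{\tau_i\}$.

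**Notations.** $\Delta_i:=f_i-\min f_i$, and $\Delta:=f-\min f=\frac1n\sum_i\Delta_i$. We write $L_{\max}:=\max_iL_i$ and $|a|_\tau^2:=\sum_i a_i^2/\tau_i$. The harmonic mean of $\tau_1,\dots,\tau_m$ is $H_m$, and $\tau_H:=H_n$. The arithmetic mean of all the times is $\tau_A$. The symbols $O,\Omega,\Theta$ hide only universal constants.

### 1.1 Previous work

**The gap between the two settings.** Tyurin and Richtárik (2023) introduced Rennala SGD for equal functions and Malenia SGD for arbitrary ones, and proved them time-optimal on nonconvex problems. At high accuracy their running times scale with $\tau_H$ and $\tau_A$, respectively. Ringleader ASGD (Maranjyan and Richtárik, 2026) also attains the heterogeneous bound.

**Interpolation.** The closest work is Tyurin (2026). *Strong interpolation* means that $\arg\min f_i=X_*$ for all $i$. The *local* PŁ condition is $\|\nabla f_i\|^2\ge2\mu\Delta_i$ for all $i$, and the *global* one is $\|\nabla f\|^2\ge2\mu\Delta$. Put $\kappa:=L_{\max}/\mu\ge1$. By Theorem 3.8 of that paper, under strong interpolation and local PŁ, Rennala SGD needs

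$$O\Big(\min_{m\in[n]}H_m\Big(\kappa+\frac{\sigma^2}{m\mu^2\varepsilon}\Big)\log\frac{R^2}{\varepsilon}\Big)\tag{1}$$

seconds. Its Theorems 3.2, 3.6 and 3.7 show that, for $\kappa>2n$, dropping either assumption brings back the lower bound $\Omega(\tau_A\sigma^2/(n\mu^2\varepsilon))$. Its Remark 2.4 asks whether this lower bound persists under the *strong growth* condition (Schmidt and Le Roux, 2013)

$$\max_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2\quad\text{for all }x\tag{2}$$

with $\rho=2$. The paper also notes that (1) gives only a loose bound for function values.

**Related models.** Novoselov et al. (2026) find minimax rates under sample-level interpolation for identical workers that communicate intermittently. Liu et al. (2021) use redundancy among the local functions to ignore a prescribed number of stragglers. These works do not give minimax times for workers with unequal speeds.

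> **Main question:** What is the optimal time under the assumptions of (1), and what determines it when those assumptions fail?

### 1.2 Contributions

**A formula for convex classes of heterogeneity.** We describe a class by the rates at which its local functions may grow away from $X_*$. Theorems 2.3 and 2.4 give upper and lower bounds that match up to logarithms, for all noise levels and all computation times.

**The sharp form of (1).** Corollary 2.5 improves both terms of (1) and is optimal up to a universal constant among all randomized methods.

**Rates between the two means.** Theorem 3.2 answers the strong growth question and covers weak interpolation for every $\kappa$. Theorem 3.3 gives the optimal high-accuracy rate for function values.

*Table 1: Summary. The last three rows give the coefficient of $\sigma^2/(n\mu^2\varepsilon)$ for small $\varepsilon$, or of $\sigma^2/(n\mu\varepsilon)$ for function values. In those rows the earlier bounds are stated without logarithms.*

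| Setting | From Tyurin (2026) | This paper |
|---|---|---|
| Strong interpolation, local PŁ | (1) | (5), tight |
| Any growth profile | none | (4), tight up to logarithms |
| Weak interpolation, global PŁ | $\tau_A$, tight if $\kappa>2n$ | $\bar\tau(\kappa)$, tight |
| Strong growth, global PŁ | at most $\tau_A$ | $\bar\tau(\min\{\kappa,\sqrt\rho\})$, tight |
| First row, function values | at most $\min\{\kappa\tau_H,\tau_A\}$ | $\sqrt{\tau_H\hat\tau(\kappa)}$, tight |

## 2 Growth Profiles Determine the Optimal Time

**Assumption 2.1** (Growth profile). A nonempty convex compact set $\mathcal A\subset\prod_i[0,L_i]$ with $0\notin\mathcal A$ is given. For every $x$ there is $a\in\mathcal A$ such that

$$\Delta_i(x)\ge\frac{a_i}{2}D(x)^2\quad\text{for all }i.$$

The profile $a$ may depend on $x$ and may have zero entries. Thus it is possible that no single $f_i$ identifies $X_*$. For $s\ge1$, let

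$$\mathcal B_s:=\Big\{b\in[0,s]^n:\ \sum_i b_i=n\Big\}.$$

**Proposition 2.2.** Take $L_i=L_{\max}$ for all $i$.

1. Strong interpolation and local PŁ imply Assumption 2.1 with $\mathcal A=\{\mu\mathbf 1\}$.
2. Global PŁ implies it with $\mathcal A=\mu\mathcal B_\kappa$.
3. Global PŁ and (2) imply it with $\mathcal A=\mu\mathcal B_{\min\{\kappa,\sqrt\rho\}}$.

For a profile $a$ and $v>0$, define

$$T_a(v):=\min_{\emptyset\ne S\subseteq\{i:\,a_i>0\}}\max\Big\{\max_{i\in S}\tau_i\sqrt{\frac{L_i}{a_i}},\ \frac{\sigma^2}{v\sum_{i\in S}a_i^2/\tau_i}\Big\}.\tag{3}$$

Informally, worker $i$ becomes useful once it has time for $\sqrt{L_i/a_i}$ consecutive gradients. From then on it supplies information at the rate $a_i^2/(\sigma^2\tau_i)$. For the class, put

$$T_{\mathcal A}(v):=\sup_{a\in\mathcal A}T_a(v),\qquad \mathcal T_{\mathcal A}:=\int_\varepsilon^{R^2}T_{\mathcal A}(v)\,\frac{dv}{v}.\tag{4}$$

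These quantities are finite because $\max_ia_i$ is bounded away from zero on $\mathcal A$. The function $T_{\mathcal A}(v)$ is nonincreasing, and $vT_{\mathcal A}(v)$ is nondecreasing.

### 2.1 Reweighting and acceleration

For weights $w\ge0$, the function $F_w:=\sum_iw_i\Delta_i$ vanishes on $X_*$. Our method runs in stages. Each stage fixes $w$ and applies Algorithm 1 to $F_w$.

**Algorithm 1** (one stage). *Input:* a point $x^0$, a radius $r$, weights $w\ge0$, a budget $t$, and integers $1\le K_i\le t/\tau_i$ for the workers with $w_i>0$.

1. Group these workers by the value of $K_i$. For a group $g$ with value $K_g$, cut $[0,1)$ at the points $A_{g,k}=k^2/K_g^2$ into blocks of lengths $\alpha_{g,k}=A_{g,k}-A_{g,k-1}$. Set
$$\gamma_g=\frac{2\sigma}{r}\Big(\frac1t\sum_{i\in g}w_i^2\tau_i\Big)^{1/2},\qquad \beta_g=\gamma_g+\frac4{K_g^2}\sum_{i\in g}w_iL_i.$$
2. Build a piecewise constant path $z:[0,1)\to\mathbb R^d$ from left to right. Let $\bar z_{g,k}$ be its mean over block $k$ of group $g$, and let $\bar z_{g,0}=x^0$. At every point where a block begins, do the following.
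   - For each group $g$ whose block $k$ begins there, set
   $$y_{g,k}=\frac1{A_{g,k}}\Big(\int_0^{A_{g,k-1}}z+\alpha_{g,k}\bar z_{g,k-1}\Big).$$
   Each $i\in g$ averages $\lfloor t/(K_g\tau_i)\rfloor$ stochastic gradients at $y_{g,k}$. Let $G_{g,k}$ be the $w$-weighted sum of these averages.
   - Up to the next such point, let $z$ be the minimizer of
   $$\sum_g\Big[\langle G_{g,k},z\rangle+\frac{\beta_g}{2\alpha_{g,k}}\|z-\bar z_{g,k-1}\|^2\Big],$$
   where $k$ is the current block of $g$.
3. Return $x^+=\int_0^1z$.

With one group, this is the accelerated stochastic method of Lan (2012), which we restart as in Ghadimi and Lan (2013). Querying summands at different rates is the idea of gradient sliding (Lan and Ouyang, 2016). The use of one proximal term per time scale comes from Zhang and Jaillet (2025). We choose the weights by duality with the hardest profile, in the spirit of Donoho's (1994) treatment of convex parameter sets.

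**Theorem 2.3** (Upper Bound). Let Assumption 2.1 hold and let $\varepsilon\le R^2/2$. Restarted Algorithm 1, with the parameters of Appendix B, finds $\bar x$ with $\mathbb ED(\bar x)^2\le\varepsilon$ in $O(M^2\,\mathcal T_{\mathcal A})$ seconds, where

$$M:=\min\Big\{n,\ 1+\log_2\frac{\min\{\tau_n,2T_{\mathcal A}(\varepsilon)\}}{\tau_1}\Big\}.$$

If $\mathcal A=\{a\}$ and all ratios $L_i/a_i$ are equal, then $O(\mathcal T_{\mathcal A})$ seconds suffice.

### 2.2 No randomized method is faster

**Theorem 2.4** (Lower Bound). There is a universal $c_0>0$ with the following property. Let $\sigma\ge0$, $\varepsilon\le R^2/12000$, $a\ne0$, and $0\le a_i\le L_i/64$ for all $i$. For every randomized method and every budget $t\le c_0\mathcal T_{\{a\}}$, there is a problem satisfying Assumptions 1.1–1.3, with $D(0)\le R$ and each $f_i$ being $a_i$-strongly convex, on which $\mathbb ED(\bar x)^2>\varepsilon$.

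Consequently, if $\mathcal A\subset\prod_i[0,L_i/64]$, the class of Assumption 2.1 satisfies

$$T^*=\Omega\Big(\frac{\mathcal T_{\mathcal A}}{\log\log(R^2/\varepsilon)}\Big).$$

The construction builds on Nesterov's (2018) chain and on the randomly hidden links of Arjevani et al. (2022). It also uses the bounded link slopes of Woodworth et al. (2021) and the flat regions of Woodworth and Srebro (2016). We give each worker its own link length and tune the slopes so that all workers have the same minimizer. This lets one instance handle all the condition numbers and all the scales between $R^2$ and $\varepsilon$.

> **Takeaway 1:** Up to logarithms, a convex class is exactly as hard as its hardest single profile, whose cost is given by (3).

### 2.3 Closing the gap up to a constant

**Corollary 2.5.** Under strong interpolation and local PŁ, for $\varepsilon\le R^2/2$, accuracy $\varepsilon$ is reached in $O(\mathcal T)$ seconds, where

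$$\begin{aligned}\mathcal T&:=\int_\varepsilon^{R^2}\min_{m\in[n]}H_m\Big(\sqrt\kappa+\frac{\sigma^2}{m\mu^2v}\Big)\frac{dv}v\\&\le\min_{m\in[n]}H_m\Big(\sqrt\kappa\,\log\frac{R^2}\varepsilon+\frac{\sigma^2}{m\mu^2\varepsilon}\Big).\end{aligned}\tag{5}$$

If $\kappa\ge64$ and $\varepsilon\le R^2/12000$, the class with parameters $\mu$ and $L_{\max}$ has $T^*=\Theta(\mathcal T)$. So does its subclass with identical strongly convex functions.

Compared with (1), $\kappa$ becomes $\sqrt\kappa$ and the noise term loses its logarithm. Unlike Rennala SGD, the method uses the bounds $\tau_i$. Appendix A removes this requirement, at no cost if each worker's speed is constant and at the cost of a factor $\log(2n)$ otherwise.

> **Takeaway 2:** Under the assumptions of (1), heterogeneity costs only a universal constant.

## 3 Between the Harmonic and the Arithmetic Mean

In this section $\sigma>0$. "Small $\varepsilon$" means below a threshold that depends on the other parameters. The constants in $\Theta$ remain universal.

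**Theorem 3.1** (Upper and Lower Bound). For the class of Assumption 2.1 and small $\varepsilon$,

$$T^*=\Theta\Big(\frac{\sigma^2}{\varepsilon\,\min_{a\in\mathcal A}|a|_\tau^2}\Big).$$

Hence the harmonic rate $O(\tau_H\sigma^2/(n\mu^2\varepsilon))$ is attainable if and only if $\min_{a\in\mathcal A}|a|_\tau^2=\Omega(\mu^2\sum_i1/\tau_i)$. This criterion constrains a speed-weighted average of the $a_i^2$, whereas the assumptions of (1) constrain every $a_i$.

### 3.1 Strong growth does help

For $s\ge1$, define

$$\bar\tau(s):=\max_{b\in\mathcal B_s}\frac n{|b|_\tau^2}.$$

**Theorem 3.2** (Upper and Lower Bound). Consider the problems with $L_i=L_{\max}$ that satisfy global PŁ and (2). Here $1\le\rho\le\infty$, and $\rho=\infty$ means that (2) is not imposed. For small $\varepsilon$,

$$T^*=\Theta\Big(\bar\tau\big(\min\{\kappa,\sqrt\rho\}\big)\frac{\sigma^2}{n\mu^2\varepsilon}\Big).$$

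Moreover, $\bar\tau(1)=\tau_H$, and $\bar\tau(s)\le\tau_A$ with equality exactly when $s\ge\tau_n/\tau_A$. Finally,

$$\bar\tau(s)\le4\tau_{\lceil n-n/(2s)\rceil},\qquad \tfrac34\,\tau_{\lceil n/4\rceil}\le\bar\tau(\sqrt2)\le310\,\tau_{\lceil n/3\rceil}.\tag{6}$$

This answers Remark 2.4 of Tyurin (2026) in the negative. For $\rho=2$, the leading coefficient stays bounded however slow the slowest $\lfloor 2n/3\rfloor$ workers are. The harmonic mean is also out of reach when $n\ge5$ and $\kappa\ge\sqrt2$, as one sees by letting $\tau_1\to0$.

For $\rho=\infty$ and $\kappa\ge n$ we recover the known coefficient $\tau_A$. For $\kappa\le n/2$, weak interpolation alone already protects against $\lfloor n/(2\kappa)\rfloor$ stragglers.

### 3.2 Function values lead to a geometric mean

Define

$$\hat\tau(\kappa):=\max_{b\in[1,\kappa]^n}\frac{(\sum_ib_i)^2}{n\,|b|_\tau^2}.$$

The choice $b=\mathbf 1$ and the Cauchy–Schwarz inequality give $\tau_H\le\hat\tau(\kappa)\le\tau_A$. If $\kappa\ge\tau_n/\tau_1$, the choice $b_i=\tau_i/\tau_1$ gives $\hat\tau(\kappa)=\tau_A$.

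**Theorem 3.3** (Upper and Lower Bound). For the class of Corollary 2.5 and small $\varepsilon$, the minimax time to reach $\mathbb Ef(\bar x)-\min f\le\varepsilon$ is

$$\Theta\Big(\sqrt{\tau_H\,\hat\tau(\kappa)}\;\frac{\sigma^2}{n\mu\varepsilon}\Big).$$

For example, take $n=2$ and $(\tau_1,\tau_2)=(1,\kappa)$. The guarantees of Rennala SGD and Malenia SGD have coefficients $\kappa\tau_H$ and $\tau_A$, both of order $\kappa$. The optimal coefficient is $\sqrt\kappa$.

> **Takeaway 3:** Standard assumptions lead to optimal rates strictly between the two means, and suitable weights attain them.

## 4 Conclusions

We determined the minimax time under strong interpolation and local PŁ up to a constant, and extended the result to convex sets of growth profiles. For a general set at moderate accuracy, a factor $M^2\log\log(R^2/\varepsilon)$ still separates our bounds. Theorem 2.4 needs high dimension and $L_i\ge64a_i$, and Section 3 concerns small $\varepsilon$ only. We have not treated nonconvex functions or unbounded fluctuations of the worker speeds.

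## A Unknown Computation Times

**Theorem A.1.** In the setting of Corollary 2.5, suppose that the durations of the computations are positive and do not depend on the samples or the query points. A method that does not know $\{\tau_i\}$ reaches accuracy $\varepsilon$ in $O(\mathcal T\log(2n))$ seconds. If each worker's duration is constant, it needs $O(\mathcal T)$ seconds.

The proof is at the end of Appendix B.

## B Proof of the Main Results

**Lemma B.1.** Suppose that $\mathbb ED(x^0)^2\le r^2$ and that Algorithm 1 has at most $M$ groups. Then it takes at most $Mt$ seconds, and

$$\mathbb EF_w(x^+)\le2r^2\sum_{i:\,w_i>0}\frac{w_iL_i}{K_i^2}+2r\sigma\Big(\frac Mt\sum_iw_i^2\tau_i\Big)^{1/2}.\tag{7}$$

*Proof.* Group $g$ makes $K_g$ requests, each served within $t/K_g$ seconds. This gives the time bound even if the groups take turns.

Let $u$ be the projection of $x^0$ onto $X_*$. Fix a group and drop its index. Put

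$$F=\sum_{i\in g}w_i\Delta_i,\quad \mathcal L=\sum_{i\in g}w_iL_i,\quad d_k=\bar z_k-\bar z_{k-1},\quad \delta_k=G_k-\nabla F(y_k).$$

Let $x_k=A_k^{-1}\int_0^{A_k}z$ and $x_0=x^0$. Then

$$A_kx_k=A_{k-1}x_{k-1}+\alpha_k\bar z_k,\qquad x_k-y_k=\frac{\alpha_k}{A_k}d_k,\qquad \frac{\alpha_k^2}{A_k}\le\frac4{K^2}.$$

Apply smoothness at $y_k$, then convexity at $x_{k-1}$ and at $u$. Since $F(u)=0$,

$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+\alpha_k\langle\nabla F(y_k),\bar z_k-u\rangle+\frac{2\mathcal L}{K^2}\|d_k\|^2.\tag{8}$$

If $\sigma=0$, then $\delta_k=0$ and the noise terms below are absent. Otherwise,

$$-\alpha_k\langle\delta_k,\bar z_k-u\rangle\le-\alpha_k\langle\delta_k,\bar z_{k-1}-u\rangle+\frac{\alpha_k^2\|\delta_k\|^2}{2\gamma}+\frac\gamma2\|d_k\|^2.$$

The first term on the right has mean zero, because $y_k$, $\bar z_{k-1}$ and $u$ are fixed before the samples in $G_k$ are drawn. Worker $i$ uses at least $t/(2K\tau_i)$ samples, so $\mathbb E\|\delta_k\|^2\le K\gamma^2r^2/2$. Also $\sum_k\alpha_k^2\le\max_k\alpha_k\le2/K$.

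Every group ends at the same point $x_K=x^+$. Summing (8) over blocks and groups therefore gives

$$\mathbb EF_w(x^+)\le\mathbb E\sum_{g,k}\Big[\alpha_{g,k}\langle G_{g,k},\bar z_{g,k}-u\rangle+\frac{\beta_g}2\|d_{g,k}\|^2\Big]+\frac{r^2}2\sum_g\gamma_g.\tag{9}$$

At every point of $[0,1)$, the optimality condition for $z$ yields

$$\sum_g\langle G_{g,k},z-u\rangle=\sum_g\frac{\beta_g}{2\alpha_{g,k}}\Big(\|\bar z_{g,k-1}-u\|^2-\|z-u\|^2-\|z-\bar z_{g,k-1}\|^2\Big).$$

Integrate over $[0,1)$, and apply Jensen's inequality to the two negative terms on each block of each group. The double sum in (9) is then at most

$$\sum_{g,k}\frac{\beta_g}2\big(\|\bar z_{g,k-1}-u\|^2-\|\bar z_{g,k}-u\|^2\big)\le\frac{D(x^0)^2}2\sum_g\beta_g.$$

Thus $\mathbb EF_w(x^+)\le\frac{r^2}2\sum_g(\beta_g+\gamma_g)$. The Cauchy–Schwarz inequality over the groups gives (7). ∎

**Restarts.** We run stages with $r^2=R^22^{-j}$ for $0\le j<\lceil\log_2(R^2/\varepsilon)\rceil$, each from the previous output. In each stage we will ensure, for some $\nu>0$, that

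$$F_w\ge\frac\nu2D^2\qquad\text{and}\qquad\mathbb EF_w(x^+)\le\frac{\nu r^2}4.\tag{10}$$

Then $\mathbb ED(x^+)^2\le r^2/2$, so the last output has accuracy $\varepsilon$. By the monotonicity properties stated after (4),

$$\sum_jT_{\mathcal A}(R^22^{-j})\le\frac1{\log2}\int_{\varepsilon/2}^{R^2}T_{\mathcal A}(v)\frac{dv}v\le\frac3{\log2}\,\mathcal T_{\mathcal A}.\tag{11}$$

**Proof of Theorem 2.3.** Fix a stage and let $T=T_{\mathcal A}(r^2)\le T_{\mathcal A}(\varepsilon)$. Define

$$\theta_i=\frac{L_i\tau_i^2}{2T^2},\qquad\Psi(a)=\sum_i\frac{(a_i-\theta_i)_+^2}{\tau_i}.$$

For $a\in\mathcal A$, let $S$ attain the minimum in (3) at $v=r^2$. Then $a_i\ge2\theta_i$ on $S$, and $\sum_{i\in S}a_i^2/\tau_i\ge\sigma^2/(r^2T)$. Hence $\Psi(a)>0$ and $\Psi(a)\ge\sigma^2/(4r^2T)$.

Let $a^*$ minimize the convex differentiable function $\Psi$ over $\mathcal A$, with value $\Psi^*$. Choose

$$w_i=\frac{(a_i^*-\theta_i)_+}{\tau_i}.$$

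Then $\sum_iw_i^2\tau_i=\Psi^*$ and $\nabla\Psi(a^*)=2w$. First-order optimality gives, for all $a\in\mathcal A$,

$$\langle w,a\rangle\ge\langle w,a^*\rangle=\langle w,\theta\rangle+\Psi^*=:\nu.$$

By Assumption 2.1, $F_w\ge\frac\nu2D^2$.

If $w_i>0$, then $\theta_i<L_i$, and so $\tau_i\le2T$. Round $\tau_i$ down to a number $\tau_i'$ of the form $2^k\tau_1$ with $k$ an integer. Set $K_i=\lceil4T/\tau_i'\rceil$ and $t=256MT$. There are at most $M$ groups, and

$$4T/\tau_i\le K_i\le10T/\tau_i\le t/\tau_i.$$

The first term of (7) is at most $r^2\langle w,\theta\rangle/4$. Since $\sigma^2\le4r^2T\Psi^*$, the second is at most $r^2\Psi^*/4$. So (10) holds, and the stage takes at most $256M^2T$ seconds. Now apply (11).

For the last claim, let $L_i=\kappa a_i$ for all $i$, and let $S$ attain the minimum in (3). Take $w_i=a_i/\tau_i$ on $S$ and $w_i=0$ elsewhere. With $\nu=\sum_{i\in S}a_i^2/\tau_i$, we have

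$$F_w\ge\tfrac\nu2D^2,\qquad\sum_iw_i^2\tau_i=\nu,\qquad\sum_iw_iL_i=\kappa\nu,\qquad\sigma^2\le\nu r^2T.$$

Use one group with $K=\lceil4\sqrt\kappa\rceil$ and $t=256T$. This is admissible because $\tau_i\sqrt\kappa\le T$ on $S$. Each term of (7) is at most $\nu r^2/8$, so (10) and (11) apply again. ∎

**Proof of Corollary 2.5.** Take $L_i=L_{\max}$ and $\mathcal A=\{\mu\mathbf 1\}$. The minimum in (3) is attained at some $S=[m]$, so Lemma D.1 gives $\mathcal T_{\mathcal A}\le\mathcal T\le2\mathcal T_{\mathcal A}$. Apply the last claim of Theorem 2.3 and the first claim of Theorem 2.4. For this profile, the instance of Appendix C gives all workers the same strongly convex function and the same oracle. The inequality in (5) follows by fixing $m$ before integrating. ∎

**Lemma B.2.** Let $w\ge0$, $w\ne0$, $F_w\ge\frac\nu2D^2$ with $\nu>0$, and $\varepsilon\le R^2/2$. Put $K=\lceil4(\sum_iw_iL_i/\nu)^{1/2}\rceil$. A point with $\mathbb EF_w(\bar x)\le\nu\varepsilon/2$ can be found in time

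$$K\tau_n\Big\lceil\log_2\frac{R^2}\varepsilon\Big\rceil+\frac{512\,\sigma^2\sum_iw_i^2\tau_i}{\nu^2\varepsilon}.$$

*Proof.* Use one group and $t=\max\{K\tau_n,\,256\sigma^2\sum_iw_i^2\tau_i/(\nu^2r^2)\}$. Then (7) implies (10). The last stage has $\varepsilon<r^2\le2\varepsilon$, and the values $1/r^2$ sum to at most $2/\varepsilon$. ∎

For small $\varepsilon$, the second term in Lemma B.2 dominates the first.

**Proof of Theorem 3.1.** Let $a^*$ minimize $|a|_\tau^2$ over $\mathcal A$, with value $\nu$, and put $w_i=a_i^*/\tau_i$. Then $\sum_iw_i^2\tau_i=\nu$, and first-order optimality gives $\langle w,a\rangle\ge\nu$ on $\mathcal A$. Lemma B.2 gives the upper bound. Lemma C.1 with $a=a^*$ gives the lower bound. ∎

**Proof of Theorem 3.2.** Let $s=\min\{\kappa,\sqrt\rho\}$. Proposition 2.2 and Theorem 3.1 give the upper bound. For $a=\mu b$ with $b\in\mathcal B_s$, the quadratics of Lemma C.1 satisfy $f''=\mu$ and $f_i'=b_if'$. They belong to the class, which gives the lower bound.

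Now let $s\ge1$ be arbitrary. Since $\mathcal B_1=\{\mathbf 1\}$, we have $\bar\tau(1)=\tau_H$. By Cauchy–Schwarz, $n/|b|_\tau^2\le\tau_A$ on $\mathcal B_s$, with equality exactly at $b_i=\tau_i/\tau_A$. This point is feasible if and only if $s\ge\tau_n/\tau_A$.

If $s(n-m)<n$, every $b\in\mathcal B_s$ satisfies

$$|b|_\tau^2\ge\frac{(\sum_{i\le m}b_i)^2}{m\tau_m}\ge\frac{(n-s(n-m))^2}{n\tau_m}.$$

Hence $\bar\tau(s)\le\tau_m\big(1-s(1-m/n)\big)^{-2}$, which gives both upper bounds in (6).

For the lower bound, take $m=\lceil n/4\rceil$. Let $b_i=n/(n-m+1)\le4/3$ for $i\ge m$, and $b_i=0$ otherwise. Then $b\in\mathcal B_{\sqrt2}$ and $|b|_\tau^2\le4n/(3\tau_m)$. ∎

**Proof of Theorem 3.3.** Let $\mathcal P$ be the convex set of probability vectors with $p_i\le\kappa p_j$ for all $i,j$. Its elements are exactly the vectors $b/\sum_ib_i$ with $b\in[1,\kappa]^n$. Let $p^*$ minimize $|p|_\tau$ over $\mathcal P$, with value $\eta$. Put

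$$\Lambda=\sum_i\frac1{\tau_i},\qquad\nu=\mu\sqrt\Lambda,\qquad\varepsilon'=\frac{2\eta n\varepsilon}\nu.$$

Since $\hat\tau(\kappa)=1/(n\eta^2)$ and $\tau_H=n/\Lambda$, the claimed rate equals $2\sigma^2/(\nu^2\varepsilon')$.

*Upper bound.* Take $w_i=(\Lambda^{-1/2}+p_i^*/\eta)/\tau_i$. The triangle inequality for $|\cdot|_\tau$ gives $\sum_iw_i^2\tau_i\le4$. We have $\frac\mu2D^2\le\Delta_i\le\frac{\kappa\mu}2D^2$, so the first part of the weights gives $F_w\ge\frac\nu2D^2$.

Outside $X_*$, the vector $p=(\Delta_i/(n\Delta))_i$ lies in $\mathcal P$. First-order optimality gives $\sum_ip_i^*p_i/\tau_i\ge\eta^2$, so the second part of the weights gives $F_w\ge\eta n\Delta$. Lemma B.2 with accuracy $\varepsilon'$ now yields $\mathbb E\Delta(\bar x)\le\varepsilon$ in the claimed time.

*Lower bound.* Let $b^*\in[1,\kappa]^n$ be proportional to $p^*$. Put $\lambda=\sqrt\Lambda/|b^*|_\tau\le1$ and $b=(1-\lambda)\mathbf 1+\lambda b^*$. Then

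$$b\in[1,\kappa]^n,\qquad|b|_\tau\le2\sqrt\Lambda,\qquad\sum_ib_i\ge\lambda\sum_ib_i^*=\frac{\sqrt\Lambda}\eta.$$

The quadratics of Lemma C.1 with $a=\mu b$ lie in the class and satisfy $\Delta\ge\varepsilon D^2/\varepsilon'$. That lemma, applied with accuracy $\varepsilon'$, gives the lower bound $\sigma^2/(256\nu^2\varepsilon')$. ∎

**Proof of Theorem A.1.** Condition on all durations. For the stage with radius $r$, let $T=T_{\mu\mathbf 1}(r^2)$ and set

$$K=\lceil6\sqrt\kappa\rceil,\qquad B=\max\Big\{1,\Big\lceil\frac{512\sigma^2}{\mu^2r^2K}\Big\rceil\Big\}.$$

The method keeps a round length $t$ and quotas $b_i$. Initially $b_i=B$, and $t\le\tau_1$ is the waiting time for the first answer to a trial request sent to all workers. In a round, worker $i$ computes up to $b_i$ gradients within $t$ seconds. Its quota is then lowered to the number it delivered.

An *attempt* consists of $K$ rounds of the one-group Algorithm 1, started from the stage's input. Let $W=\sum_ib_i$ at its start. It takes $G_k$ to be the sum of the delivered gradients, and uses

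$$\gamma=\frac\sigma r\sqrt{\frac{2W}K},\qquad\beta=\gamma+\frac{4L_{\max}W}{K^2}.$$

The attempt is accepted if $\sum_ib_i\ge W/2$ at its end. Otherwise the method tries again. If $\sum_ib_i<B$, it first doubles $t$ and resets all quotas to $B$. Thus $W\ge B$ in every attempt.

Let $F_k=\sum_ib_i\Delta_i$, with the quotas after round $k$. Then $G_k$ is unbiased for $\nabla F_k(y_k)$, with variance at most $\sigma^2W=K\gamma^2r^2/2$. Since $F_k\le F_{k-1}$ pointwise, the inequalities (8) for $F_k$ still telescope. For the accepted attempt, the proof of Lemma B.1 gives

$$\frac{\mu W}4\,\mathbb ED(x^+)^2\le\mathbb EF_K(x^+)\le\frac{2L_{\max}Wr^2}{K^2}+r\sigma\sqrt{\frac{2W}K}.$$

Hence $\mathbb ED(x^+)^2\le(\frac29+\frac14)r^2\le r^2/2$.

Each rejection at least halves the total quota, so each value of $t$ is used in at most $1+\log_2n$ attempts. With constant durations the quotas settle after one round, and each value is used at most twice.

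We always have $b_i\ge\min\{B,\lfloor t/\tau_i\rfloor\}$. If $t\ge200T/\sqrt\kappa$, the optimal set in (3) satisfies $\sum_{i\in S}\lfloor t/\tau_i\rfloor\ge B$, so $t$ is never doubled again. The stage therefore costs $O(T\log(2n))$, or $O(T)$ with constant durations. Conclude by (11). ∎

## C Proof of Lower Bounds

Here every computation of worker $i$ takes exactly $\tau_i$ seconds. The first lemma is the two-point argument of Tyurin (2026, Theorem 3.7), stated for general curvatures.

**Lemma C.1.** Let $a\ge0$, $a\ne0$, $\sigma>0$ and $\varepsilon\le R^2/16$. On $\mathbb R$, let $f_i(x)=\frac{a_i}2(x-\varphi)^2$ with $\varphi=\pm4\sqrt\varepsilon$ and additive $\mathcal N(0,\sigma^2)$ noise. Any method with budget $t\le\sigma^2/(64\varepsilon|a|_\tau^2)$ has $\mathbb E(\bar x-\varphi)^2>\varepsilon$ for one of the two signs.

*Proof.* Worker $i$ answers at most $t/\tau_i$ times. By the chain rule, the KL divergence between the two transcripts is at most

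$$\sum_i\frac t{\tau_i}\cdot\frac{32\varepsilon a_i^2}{\sigma^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So for one sign, $\bar x\varphi\le0$ with probability at least $1/4$, and the expected squared error is at least $4\varepsilon$. ∎

**Proof of Theorem 2.4.** Workers with $a_i=0$ receive $f_i=0$ with exact gradients and are ignored. For the others let $\kappa_i=L_i/a_i\ge64$. Fix an integer $P\ge\max_i\sqrt{\kappa_i}$, and put $h_i=\lceil8P/\sqrt{\kappa_i}\rceil$. Then

$$8P/\sqrt{\kappa_i}\le h_i\le\min\{P,\ 9P/\sqrt{\kappa_i}\}.$$

Let $Q$ be the largest integer with $R^2e^{-6Q-2}>4\varepsilon$. The condition on $\varepsilon$ gives $Q\ge1$. Set

$$N=(3Q+1)P,\qquad\zeta_j=\frac R{\sqrt P}e^{-j/P}\quad(j\in\mathbb Z),\qquad\delta=\frac{\zeta_N}{4P}.$$

Let $\pi:[N]\to[d]$ be a uniformly random injection. Write $u_j=x_{\pi(j)}$ for $j\in[N]$, and let $u_j=\zeta_j$ be a constant for $j\le0$. Let $x_*$ have $u_j=\zeta_j$ for $j\in[N]$ and all other coordinates zero. Then $\|x_*\|\le R$.

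*Step 1: The chains.* Define

$$\ell_{ij}=a_i\sum_{k\ge0:\ j+kh_i\le N}\zeta_{j+kh_i}\le\frac{2a_i\zeta_jP}{h_i},$$

so that $\ell_{ij}=0$ for $j>N$. For $j\in[N]$, the gap $g_{ij}=\zeta_{j-h_i}-\zeta_j$ satisfies $g_{ij}\ge\zeta_jh_i/P\ge4\delta$.

Let $\psi_{ij}$ vanish on $(-\infty,2\delta]$. Let its derivative rise linearly from $0$ to $\ell_{ij}$ on $[2\delta,g_{ij}]$ and stay constant afterwards. Then $\psi_{ij}$ is convex, with smoothness constant at most $2\ell_{ij}/g_{ij}\le L_i/16$. Put

$$\phi_i^k(x)=\sum_{j=1}^{\min\{k,N\}}\psi_{ij}(u_{j-h_i}-u_j).$$

Each coordinate occurs in at most two links. Hence $\phi_i^k$ is convex, nonnegative, $L_i/4$-smooth and $\Gamma$-Lipschitz, where $\Gamma=2\sum_i\sum_{j=1}^N\ell_{ij}$.

*Step 2: The local functions.* We modify the chains so that distant queries reveal nothing. Choose $\varrho\ge R$ such that $11\Gamma/\varrho\le L_i/4$ and $\phi_i^N(0)\le\Gamma\varrho$ for all $i$. This choice does not depend on $d$ or $\pi$. Let

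$$\chi(x)=2\Gamma\sqrt{\|x\|^2+\varrho^2}-4\Gamma\varrho.$$

Let $\omega$ vanish on $(-\infty,0]$, with derivative rising linearly to $1$ on $[0,\Gamma\varrho]$ and equal to $1$ afterwards. Define

$$f_i^k=\frac{a_i}2\|x\|^2+\chi+\omega(\phi_i^k-\chi),\qquad f_i=f_i^N.$$

The map $(\phi,\chi)\mapsto\chi+\omega(\phi-\chi)$ is convex and nondecreasing in both arguments. So $f_i$ is $a_i$-strongly convex. With $\theta=\omega'(\phi_i^k-\chi)\in[0,1]$,

$$\nabla f_i^k=a_ix+\theta\nabla\phi_i^k+(1-\theta)\nabla\chi.\tag{12}$$

Here $\|\nabla\phi_i^k-\nabla\chi\|\le3\Gamma$, the function $\theta$ is $3/\varrho$-Lipschitz, and $\chi$ is $2\Gamma/\varrho$-smooth. Thus the smoothness constant of $f_i$ is at most $a_i+L_i/4+11\Gamma/\varrho\le L_i$.

At $x_*$ we have $\chi\le-\Gamma\varrho$, so $\theta=1$. Coordinate $\pi(j)$ of $\nabla f_i(x_*)$ then equals

$$a_i\zeta_j-\ell_{ij}+\ell_{i,j+h_i}=0,$$

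and the other coordinates vanish too. Hence $x_*$ minimizes every $f_i$, and $X_*=\{x_*\}$.

If $\|x\|>5\varrho$, then $\phi_i^k-\chi\le5\Gamma\varrho-\Gamma\|x\|<0$. In this region $\theta=0$, and (12) depends on neither $k$ nor $\pi$.

*Step 3: The oracle.* Define the *index* $k$ of a query $x$ as the largest $j\in[N]$ with $|u_j|>\delta$. Set $k=0$ if there is no such $j$ or if $\|x\|>5\varrho$. When $\|x\|\le5\varrho$, the links $j>k+h_i$ have zero value and zero derivative. So in all cases $\nabla f_i(x)=\nabla f_i^{k+h_i}(x)$.

Suppose that $\|x\|\le5\varrho$. The links $k<j\le k+h_i$ involve disjoint pairs of indices. Therefore the gradient of $\phi_i^{k+h_i}-\phi_i^k$ has norm at most $\lambda$, where

$$\lambda^2=2\sum_{j=k+1}^{k+h_i}\ell_{ij}^2\le\frac{8a_i^2R^2e^{-2k/P}P}{h_i}.$$

Since $\sum_{-P<j\le0}\zeta_j^2\le9R^2$, Cauchy–Schwarz bounds the value of this difference by $\lambda\sqrt{25\varrho^2+9R^2}\le6\varrho\lambda$. The two values of $\theta$ thus differ by at most $6\lambda/\Gamma$. By (12), the two gradients differ by at most $\lambda+3\Gamma\cdot6\lambda/\Gamma=19\lambda$. Hence, for all $x$,

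$$\|\nabla f_i^{k+h_i}(x)-\nabla f_i^k(x)\|^2\le B_{ik}:=\frac{3000\,a_i^2R^2e^{-2k/P}P}{h_i}.$$

Let $p_{ik}=\min\{1,B_{ik}/\sigma^2\}$, with $p_{ik}=1$ if $\sigma=0$. For $\xi$ uniform on $[0,1]$, the oracle returns

$$\nabla f_i^k(x)+\frac{\mathbb 1[\xi\le p_{ik}]}{p_{ik}}\big(\nabla f_i^{k+h_i}(x)-\nabla f_i^k(x)\big).$$

This is unbiased and has variance at most $\sigma^2$.

Call $h_i\mathbb 1[\xi\le p_{ik}]$ the *gain* of the reply, and call $k$ plus the gain its *level*. Given $k$, the reply involves $\pi(j)$ only for $j$ up to its level. The *front* is the largest level received so far, initially $0$. Simultaneous replies are delivered one at a time.

*Step 4: Guessing is unlikely.* Consider an *ideal run*, in which the index of a query is computed using only those $j$ that do not exceed the front when the query is issued. This run inspects $\pi$ only up to the front. Given its history, each later $\pi(j)$ is uniform over the unused coordinates.

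A point of norm at most $5\varrho$ has at most $25\varrho^2/\delta^2$ coordinates of magnitude above $\delta$. Call such a point a *guess* if one of these coordinates is $\pi(j)$ for some $j$ beyond the front. A point determined by the history is a guess with probability at most

$$\frac{25\varrho^2N}{\delta^2(d-N)}.$$

Test the at most $n$ pending queries just before each reply, and also test the output. There are at most $1+nt\sum_i1/\tau_i$ tests. Every completed query is tested while the front is still the one at which it was issued.

For large $d$, with probability at least $3/4$ no test finds a guess. On that event the real and ideal runs coincide. It remains to study the ideal run.

*Step 5: The front moves slowly.* Let $t_q$ be the first time the front is at least $3qP$. Put

$$v_q=R^2e^{-6q},\qquad T_q=T_a(v_q),\qquad c=1/24000.$$

Call epoch $q\in\{0,\dots,Q-1\}$ *short* if $t_{q+1}\le t_q+cT_q<\infty$. We claim that each epoch is short with probability at most $1/8$.

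Suppose that epoch $q$ is short. Treat the start of the run as a reply of index $-1$ and level $0$. Begin with the reply that brings the front to at least $3(q+1)P$. While the current reply has index $k\ge3qP$, retain it and pass to a reply of level at least $k$ that was received before its query was issued.

This process ends at a reply of level below $(3q+1)P$. So the retained replies have total gain at least $2P$. They were computed during disjoint time intervals inside $[t_q,t_{q+1}]$.

Let $S=\{i:\tau_i\sqrt{\kappa_i}<T_q\}$. For $i\notin S$ we have $h_i\le9P\tau_i/T_q$. The retained replies of these workers thus gain at most $9cP<P$ in total. The workers in $S$ must therefore contribute at least $P$.

If $S$ is empty, this is impossible. Otherwise (3) forces $\sigma>0$ and

$$\sum_{i\in S}\frac{a_i^2}{\tau_i}\le\frac{\sigma^2}{v_qT_q}.$$

A retained reply of worker $i$ is among the first $\lfloor cT_q/\tau_i\rfloor$ completed computations that the worker starts from time $t_q$ on. Its gain is at most $h_i\mathbb 1[\xi\le p_{i,3qP}]$, because $p_{ik}$ is nonincreasing in $k$. The samples are fresh, so the sum of these bounds over all such computations has expectation at most

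$$\sum_{i\in S}\frac{cT_q}{\tau_i}\cdot\frac{3000\,a_i^2v_qP}{\sigma^2}\le\frac P8.$$

Markov's inequality proves the claim.

*Step 6: Conclusion.* Let $\Sigma=c\sum_{q<Q}T_q$. The sum of $cT_q$ over the short epochs has mean at most $\Sigma/8$, and it is at least $\Sigma/2$ whenever $t_Q\le\Sigma/2$. Hence $\mathbb P(t_Q\le\Sigma/2)\le1/4$.

Let $t\le\Sigma/2$. With probability at least $1/2$, there is no guess and the front is below $3QP$ at time $t$. Then either $\|\bar x\|>5\varrho$, or $|\bar x_{\pi(j)}|\le\delta$ for the last $P$ indices $j$. In both cases,

$$\|\bar x-x_*\|^2\ge P\Big(\frac{3\zeta_N}4\Big)^2\ge\frac12R^2e^{-6Q-2}>2\varepsilon.$$

So the expected squared error exceeds $\varepsilon$ on average over $\pi$, and hence for some fixed $\pi$.

By the maximality of $Q$, the intervals $[v_q/(4e^{14}),v_q]$ with $q<Q$ cover $[\varepsilon,R^2]$. On the $q$th interval, $T_a(v)\le T_qv_q/v$. Thus $\mathcal T_{\{a\}}\le4e^{14}\sum_{q<Q}T_q$, which proves the first claim with $c_0=c/(8e^{14})$.

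For the second claim, let $U=\sup_{a\in\mathcal A}\mathcal T_{\{a\}}$, so that $T^*\ge c_0U$. Monotonicity gives $T_{\mathcal A}(v)\log(v/\varepsilon)\le U$ on $[\varepsilon,R^2]$. On $[\varepsilon,e\varepsilon]$ it also gives $T_{\mathcal A}(v)\le eT_{\mathcal A}(e\varepsilon)\le eU$. Integrating,

$$\mathcal T_{\mathcal A}\le U\big(e+\log\log(R^2/\varepsilon)\big).\qquad∎$$

## D Auxiliary Results

We use the following result of Karimi et al. (2016, Theorem 2 and its proof). If a smooth function $h$ attains its minimum and satisfies $\|\nabla h\|^2\ge2\mu(h-\min h)$, then

$$h(x)-\min h\ge\frac\mu2\operatorname{dist}(x,\arg\min h)^2\quad\text{for all }x.$$

**Proof of Proposition 2.2.** Part 1 is this result applied to each $f_i$.

In parts 2 and 3 it gives $\Delta\ge\frac\mu2D^2$. It suffices to show that $\Delta_i\le s\Delta$ for the stated value of $s$. Indeed, for $x\notin X_*$ the profile $a_i=\mu\Delta_i(x)/\Delta(x)$ then lies in $\mu\mathcal B_s$ and satisfies Assumption 2.1.

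Smoothness and weak interpolation give $\Delta_i\le\frac{L_{\max}}2D^2\le\kappa\Delta$.

Under (2), follow the gradient flow $\dot x_t=-\nabla f(x_t)$ from $x$. Global PŁ gives $\Delta(x_t)\to0$, and hence $\Delta_i(x_t)\le n\Delta(x_t)\to0$. Therefore

$$\Delta_i(x)=\int_0^\infty\langle\nabla f_i(x_t),\nabla f(x_t)\rangle\,dt\le\sqrt\rho\int_0^\infty\|\nabla f(x_t)\|^2dt=\sqrt\rho\,\Delta(x).\qquad∎$$

**Lemma D.1.** Let $\alpha>0$, $\beta\ge0$ and $\Lambda_m=\sum_{i\le m}1/\tau_i$. Put $s_m=\max\{\alpha\tau_m,\beta/\Lambda_m\}$ and $t_m=(m\alpha+\beta)/\Lambda_m$. Then

$$\min_ms_m\le\min_mt_m\le2\min_ms_m.$$

*Proof.* The second inequality follows from $m/\Lambda_m\le\tau_m$. For the first, let $m$ minimize $t_m$. If $m=1$, clearly $t_m\ge\alpha\tau_m$. If $m>1$, then $t_m$ is a strict convex combination of $t_{m-1}\ge t_m$ and $\alpha\tau_m$, so again $t_m\ge\alpha\tau_m$. Since also $t_m\ge\beta/\Lambda_m$, we get $t_m\ge s_m$. ∎
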